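# The Resolution Limit of Quantile Additive Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known risk bounds for quantile additive trend filtering (QATF) use a Huber-type loss. We determine what happens in squared error. Consider $n$ observations of $d$ independent covariates with densities bounded above and below, an additive quantile function with $r$th order total variation at most $V$, and errors whose distribution function grows at least linearly at the quantile. Put $R=(d^{2r-1}V^2n^{-2r})^{1/(2r+1)}$ and $\Gamma=V^{1/r}R^{1-1/r}$, and suppose that $R$ lies between $d/n$ and $1$ by polynomial margins. We show that the worst-case integrated squared error of QATF with radius $V$ has exact order $R(1+\Gamma)$, even under Gaussian errors. The minimax rate is $R+V^2n^{1-2r}$, up to logarithms in the second term, and a simple correction of QATF attains it without moment conditions. Thus QATF with radius $V$ is rate optimal exactly when $\Gamma$ is bounded. For $\Gamma\ge1$, we also prove the lower bound $R\,\Gamma^{2r/(4r^2-2r+1)}$, whenever this is polynomially small, simultaneously for all radii short of gross overfitting. Under contaminated Gaussian errors it holds for every even convex Lipschitz loss. The cause is a deterministic limit on how fast a fitted component can oscillate.

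**Keywords:** total variation, additive quantile regression, squared error, lower bounds.

## 1 INTRODUCTION

Trend filtering adapts to spatially varying smoothness. With least squares and sub-Gaussian errors, it attains the minimax squared error over total variation classes in one dimension (Mammen and van de Geer, 1997; Tibshirani, 2014) and in additive models (Sadhanala and Tibshirani, 2019).

The check loss removes the need for moment conditions. Madrid Padilla and Chatterjee (2022) analyzed the resulting univariate estimator. Zhang, Ritscher and Madrid Padilla (2023) introduced its additive version, QATF, and obtained the rate
$$
d^{\frac{2r+2}{2r+1}}\,n^{-\frac{2r}{2r+1}}\,V^{\frac2{2r+1}}\max\{1,V^{\frac{2r-1}{2r+1}}\}.\tag{1}
$$
Both papers charge $\min\{|x|,x^2\}$ for an error of size $x$. However, the minimax benchmark with which Zhang et al. compare (1) concerns squared error. Their simulations also report squared error, with the tuning parameter chosen to minimize it.

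We ask whether the weaker loss is an artifact of the proofs. It is not. The check loss rewards fitting a narrow peak in proportion to its height, and the total variation cost of the peak is also proportional to its height. Whether the peak is fitted therefore depends on its width. A missed peak that is tall and narrow costs little in Huber loss and much in squared error.

### 1.1 Summary of Contributions

We work with independent covariates, in the regime (4) below, and prove three main results.

1. With radius comparable to $V$, QATF has worst-case squared error of exact order $R(1+\Gamma)$ (Theorem 1).
2. When $\Gamma\ge1$, a power of $\Gamma$ remains under oracle tuning, as long as the resulting bound is polynomially small and the fit does not grossly overfit. Under contaminated Gaussian errors the same holds for every even convex Lipschitz loss (Theorem 2).
3. This loss of accuracy is not a price of robustness. A corrected estimator attains the Gaussian minimax rate, up to logarithms in one term, with no moment conditions (Theorem 3).

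The case $V=d$ allows $d$ components of unit variation. Up to logarithms, and while the entries are polynomially small, the rates are:

| | Minimax rate | QATF, radius $V$ | Lower bound, oracle radius |
|---|---|---|---|
| $r=1$ | $dn^{-2/3}+d^2/n$ | $d^2n^{-2/3}$ | $d^{5/3}n^{-2/3}$ |
| $r=2$, $d\ge n^{2/5}$ | $dn^{-4/5}$ | $d^2n^{-6/5}$ | $d^{17/13}n^{-12/13}$ |

Chan and Esedoḡlu (2005) showed that first order total variation with $L_1$ fidelity selects image features by scale, regardless of contrast. We prove a version of this principle for every order, and combine it with a lower bound on the Lagrange multiplier that noise forces. Appendix G discusses further related work.

## 2 QUANTILE ADDITIVE TREND FILTERING

### 2.1 Notations

We write $P_n$ for the sample average, $\|\delta\|_n^2=P_n\delta^2$ and $\|\delta\|_{L_2}^2=\mathbb E\,\delta(X)^2$. Let $\ell(x)=\min\{|x|,x^2\}$ and $\Delta^2(\delta)=\mathbb E\,\ell(\delta(X))$. "Polynomial" means a polynomial of degree less than $r$.

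The order $r\ge1$, the level $\tau\in(0,1)$ and a failure probability $\alpha\in(0,1)$ are fixed. Constants $c,C$ depend only on these and on the constants in the assumptions. All statements are for $n$ larger than such a constant.

### 2.2 Model and Assumptions

We observe i.i.d. pairs $(X^i,Y^i)$ with $Y^i=f_0(X^i)+\varepsilon^i$, where $f_0$ belongs to
$$
\mathcal F(V)=\Big\{\sum_{j=1}^d f_j(x_j):\ \sum_{j=1}^d TV(f_j^{(r-1)})\le V\Big\}.
$$
Derivatives are taken left continuous. The first two assumptions are those of Zhang et al. for growing $d$.

**Assumption 1.** The coordinates of $X\in[0,1]^d$ are independent, with densities between $b_1>0$ and $b_2$.

**Assumption 2.** The conditional distribution function of $\varepsilon$ satisfies $F(0\mid x)=\tau$ and $|F(t\mid x)-\tau|\ge\underline f|t|$ for $|t|\le L$, where $\underline f,L>0$.

For $U>0$ define
$$
R(U)=(d^{2r-1}U^2n^{-2r})^{\frac1{2r+1}},\qquad k(U)=nR(U)/d,\qquad R=R(V),\qquad \Gamma=V^{1/r}R^{1-1/r}.\tag{2}
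$$
Direct calculation gives
$$
U\,k(U)^{1/2-r}n^{-1/2}=R(U),\qquad n\,(R(U)/U)^{1/r}=(d/R(U))^{1-\frac1{2r}}.\tag{3}
$$
Both $d$ and $V$ may depend on $n$. Throughout, we assume that for a fixed $\gamma>0$,
$$
d\,n^{\gamma-1}\le R\le n^{-\gamma}.\tag{4}
$$

### 2.3 The Estimator

Let $x_1<\dots<x_n$ be the sorted values of covariate $j$, and let $D^{(1)}$ take first differences. The trend filtering operator is
$$
D_j=D^{(1)}W_{r-1}D^{(1)}\cdots W_1D^{(1)},\qquad W_q=\operatorname{diag}\big(q/(x_{m+q}-x_m)\big)_m .
$$
The falling factorial space $\mathcal H_j$ is spanned by the polynomials and the functions
$$
\frac{1}{(r-1)!}\prod_{l=1}^{r-1}(x-x_{m+l})\,\mathbb 1\{x>x_{m+r-1}\},\qquad 1\le m\le n-r .
$$
Every vector of sample values has a unique extension $f_j\in\mathcal H_j$. Its coefficients on these functions are the entries of $D_jf_j$ (Wang, Smola and Tibshirani, 2014).

For a convex loss $\varphi$ and a radius $U\ge0$, let $\hat f_U$ be any minimizer of
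$$
\widehat M(f)=P_n\,\varphi(Y-f(X))\quad\text{over}\quad f=\sum_jf_j,\quad f_j\in\mathcal H_j,\quad J(f):=\sum_j\|D_jf_j\|_1\le U.
$$
QATF is the case $\varphi(u)=\rho_\tau(u)=u(\tau-\mathbb 1\{u<0\})$. Every penalized solution is some $\hat f_U$.

The sample values of any $f\in\mathcal F(U)$ are feasible. Indeed, $(D_jf_j)_m=\int N_m\,df_j^{(r-1)}$, where the B-splines $N_m$ are nonnegative and sum to at most one (de Boor, 1978).

We leave the intercept free, whereas Zhang et al. center the fit and the truth. The proofs of Theorems 1 and 2 also cover their version, in which $P_nf=0$ is imposed and $f_0$ is replaced by $f_0-P_nf_0$.

## 3 MAIN RESULTS

The lower bounds use the following condition. The loss and the error law may depend on $n$.

**Assumption 3.** The errors are independent of the covariates and have a density bounded by $C_0$. The right derivative $\psi$ of $\varphi$ satisfies $|\psi|\le1$, $\mathbb E\psi(\varepsilon)=0$ and $\mathbb E\psi(\varepsilon)^2\ge c_0>0$.

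For the check loss, this holds for every bounded error density with $\tau$-quantile zero. Shifted Gaussian and Cauchy errors satisfy both Assumptions 2 and 3.

### 3.1 Exact Rate of the QATF Estimator

**Theorem 1.** *Let $\varphi=\rho_\tau$, and suppose that (4) and Assumptions 1 and 2 hold.*

*(a) For every $f_0\in\mathcal F(V)$, with probability at least $1-\alpha$,*
$$\|\hat f_U-f_0\|_{L_2}^2\le CR(1+\Gamma)\quad\text{for all }U\in[V,2V].$$

*(b) If Assumption 3 also holds, there is $f_0\in\mathcal F(V)$ such that, with probability at least $1-\alpha$,*
$$\|\hat f_U-f_0\|_{L_2}^2\ge cR(1+\Gamma)\quad\text{for all }U\in[V,2V].$$

*If $dR^{2r-1}\le n^{-\gamma}$, both parts also hold for $\|\cdot\|_n^2$.*

*Remark 1.* For $r\ge2$ we have $\Gamma\le\max\{1,V^{(2r-1)/(2r+1)}\}$, so in this regime (1) remains valid in squared error. For $r=1$ it does not: the exact rate is $d^{1/3}V^{5/3}n^{-2/3}$ when $V\ge1$, which is $V^{2/3}/d$ times (1).

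*Remark 2.* Large $V$ is equivalent to small noise. Take $r=V=1$, fix $d$, and multiply the errors by $\sigma\le1$. Within the rescaled regime (4), QATF has squared error $\sigma^{1/3}n^{-2/3}$. The minimax rate is $\sigma^{4/3}n^{-2/3}+1/n$, up to logarithms in the last term.

### 3.2 Lower Bounds for Other Radii and Other Losses

Define $\bar U$ by $R(\bar U)=\log^{-8}n$.

**Theorem 2.** *Suppose that (4) and Assumptions 1 and 3 hold.*

*(a) If $\Gamma\ge1$, there is $f_0\in\mathcal F(V)$ such that, with probability at least $1-\alpha$,*
$$
\inf_{U\le\bar U}\|\hat f_U-f_0\|_{L_2}^2\ge c\min\Big\{R\,\Gamma^{\frac{2r}{4r^2-2r+1}},\ \log^{-8}n\Big\},
\qquad
\inf_{U>\bar U}\|\hat f_U-f_0\|_n^2\ge c\log^{-16}n .
$$

*(b) If $\Gamma\ge n^\gamma$ and $dR^{2r-1}\le n^{-\gamma}$, there are $\kappa=\kappa(r,\gamma)>0$ and $f_0\in\mathcal F(V)$ such that, with probability at least $1-\alpha$,*
$$\inf_{U\ge0}\|\hat f_U-f_0\|_n^2\ge n^\kappa R .$$

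The infima are inside the probability, so the radius may depend on the data and on $f_0$. Part (b) covers the oracle tuning used in the simulations of Zhang et al.

*Remark 3.* Let $\varphi$ be any nonconstant even convex Lipschitz loss, such as Huber's loss with a parameter depending on $n$, $d$ and $V$. Rescale it so that $\sup|\psi|=1$. For large $B$, the law $\frac12N(0,1)+\frac12N(0,B^2)$ has $\mathbb E\psi^2\ge1/4$. It then satisfies Assumptions 2 and 3 with $\tau=1/2$ and absolute constants. Theorem 2 therefore applies to every such loss, with the same constants.

The exponent in part (a) is attained in the basic case.

**Proposition 1.** *Let $d=r=1$, $\varphi=\rho_\tau$, $V\ge2$ and $R(V^2)\le n^{-\gamma}$, and suppose that Assumptions 1–3 hold. For every $f_0\in\mathcal F(V)$, with probability at least $1-\alpha$, $\|\hat f_{V^2}-f_0\|_{L_2}^2\le CR\,\Gamma^{2/3}$.*

### 3.3 The Minimax Rate

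**Theorem 3.** *Suppose that (4) and Assumption 1 hold.*

*(a) Under Assumption 2, for every $f_0\in\mathcal F(V)$, the output $\check f$ of Algorithm 1 satisfies, with probability at least $1-\alpha$,*
$$\|\check f-f_0\|_{L_2}^2\le C\big\{R+V^2(\log^2n/n)^{2r-1}\big\}.$$

*(b) Under Gaussian errors of unit variance, for every estimator $\hat f$ there is $f_0\in\mathcal F(V)$ such that $\|\hat f-f_0\|_{L_2}^2\ge c(R+V^2n^{1-2r})$ with probability at least $c$.*

*Remark 4.* Put $\beta=(2r-1)^2/(2r)$. By (3), $V^2n^{1-2r}=R\Gamma(R/d)^\beta$, which is polynomially smaller than $R\Gamma$. Hence QATF with $U\in[V,2V]$ is minimax rate optimal if and only if $\Gamma=O(1)$. Similarly, $V^2n^{1-2r}=R_*(R_*/d)^\beta$ for $R_*=R\,\Gamma^{2r/(4r^2-2r+1)}$. So the bound of Theorem 2(a) is of larger order than the minimax rate when $\Gamma\to\infty$ and $R_*\le n^{-\gamma}$.

## 4 CORRECTION ALGORITHM

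The residual function left by QATF is small outside a set of small probability. The missed peaks can therefore be recovered one coordinate at a time.

**Algorithm 1.**

1. On the first half of the sample, compute the QATF fit $\tilde f$ with radius $V$.
2. Divide $[0,1]$ into $K=\lfloor n/\log^2n\rfloor$ equal bins.
3. On the second half, for each $j$ and each bin, fit a polynomial in $X_j$ to $Y-\tilde f(X)$ by $\tau$-quantile regression. Call the resulting piecewise polynomial $g_j$.
4. Return $\check f=\tilde f+\sum_j g_j\mathbb 1\{|g_j|>1\}$.

Step 3 consists of $dK$ linear programs with $r$ coefficients each. To obtain the bound of Theorem 3(a) in $\|\cdot\|_n^2$, run the algorithm on each half of the data, evaluate it on the other half, and apply Markov's inequality.

## 5 CONCLUSION

In the regime (4), the quantity $\Gamma$ decides whether QATF with radius $V$ is optimal in squared error. Our hard function spends its variation on one coordinate, as $\mathcal F(V)$ permits. We make no claim of the same rates for the smaller class in which every component has variation at most $V/d$. We have shown the exponent in Theorem 2(a) to be sharp only for $d=r=1$.

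## References

- Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.
- Arias-Castro, E. and Donoho, D. (2009). Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.* 37.
- Brown, L., Cai, T. and Zhou, H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* 36.
- Chan, T. and Esedoḡlu, S. (2005). Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.* 65.
- Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.
- de Boor, C. (1978). *A Practical Guide to Splines.* Springer.
- Ghoshal, D. and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.
- Koenker, R., Ng, P. and Portnoy, S. (1994). Quantile smoothing splines. *Biometrika* 81.
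- Madrid Padilla, O. H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika* 109.
- Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.
- Sadhanala, V. and Tibshirani, R. J. (2019). Additive models with trend filtering. *Ann. Statist.* 47.
- Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wang, Y.-X., Smola, A. and Tibshirani, R. J. (2014). The falling factorial basis and its statistical applications. *ICML*.
- Zhang, Z., Ritscher, K. and Madrid Padilla, O. H. (2023). Quantile additive trend filtering. arXiv:2310.11711.

# Appendix

## A PROOF SKETCH

The central quantity is the gain $G(U)=\widehat M(f_0)-\widehat M(\hat f_U)$, which is concave and nondecreasing in $U$. By convexity of the loss,
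$$
G(U)\le P_n\,\psi(\varepsilon)(\hat f_U-f_0).\tag{5}
$$

**Step 1.** Fitting noise alone yields $G(U)\ge cR(U)$ (Lemma 5).

**Step 2.** By (5), an accurate fit has a small gain (Lemma 2). Its radius is therefore small, and by concavity its Lagrange multiplier is large.

**Step 3.** A large multiplier forbids oscillation on short intervals (Lemma 6). A short oscillating signal is then missed (Lemma 7).

## B SUPPLEMENTARY LEMMAS FOR THEOREM 1

Assumption 1 and (4) are in force. In particular, $d\le n^{1-2\gamma}$ and $k(V)\ge n^\gamma$. Put $\omega=\log^2n/n$.

By Chernoff's inequality and a union bound, the following *design event* has probability tending to one: for every $j$, every interval $I$ of length at least $\omega/r$ contains between $cn|I|$ and $Cn|I|$ values of covariate $j$ from each half of the sample. We intersect with this event whenever needed.

Let $\mathcal A(U)$ consist of the additive functions whose components have the form $\delta_j=p_j+\int a\,d\mu_j(a)$. Here $p_j$ is a polynomial, the signed measures $\mu_j$ have total mass at most $U$ in all, and $a$ ranges over the atoms
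$$
a(x)=\prod_{l=1}^{r-1}(x-t_l)\,\mathbb 1\{x>t\},\qquad t\in[0,1],\quad t_l\in[t-\omega,t].
$$
This class is deterministic and contains $\mathcal F(U)$. On the design event, $\hat f_U-f_0\in\mathcal A(U+V)$ for all $U$.

Divide $[0,1]$ into $K\le1/\omega$ equal bins. An atom is polynomial on every bin except the one containing its knot $t$, where it is bounded by $CK^{1-r}$. Hence for $\delta\in\mathcal A(U)$ there are polynomials $p_{jI}$ with
$$
|\delta_j-p_{jI}|\le CK^{1-r}v_{jI}\ \text{ on each bin }I,\qquad \sum_{j,I}v_{jI}\le U.\tag{6}
$$
We write additive functions as $\delta=\bar\delta+\sum_j\delta_j$ with $\mathbb E\delta_j(X_j)=0$.

**Lemma 1.** *There is $\eta_0>0$ such that $\Delta^2(\delta)\le\eta\le\eta_0$ implies $\bar\delta^2+\sum_j\int_0^1\ell(\delta_j)\le C\eta$.*

*Proof.* Let $X'$ be an independent copy of $X$. Put $S_j=\delta_j(X_j)-\delta_j(X'_j)$ and $S=\sum_jS_j$. Since $\ell(x+y)\le C\ell(x)+C\ell(y)$, we have $\mathbb E\ell(S)\le C\eta$.

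For $t\in[0,1]$, the numbers $a_j=\mathbb E(1-\cos tS_j)$ lie in $[0,1]$. By independence,
$$
1-e^{-\sum_j a_j}\le1-\prod_j(1-a_j)=\mathbb E(1-\cos tS)\le2\mathbb E\ell(S)\le\tfrac12 .
$$
Thus $\sum_ja_j\le2\mathbb E(1-\cos tS)$. Integrating and using $\ell(x)\asymp\int_0^1(1-\cos tx)t^{-2}dt$ gives $\sum_j\mathbb E\ell(S_j)\le C\eta$.

Finally, $\ell$ is equivalent to the convex Huber function. Jensen's inequality gives $\mathbb E\ell(\delta_j)\le C\mathbb E\ell(S_j)$ and $\ell(\bar\delta)\le C\eta$. ∎

**Lemma 2.** *Let $\xi^i$ be i.i.d., centered, bounded by one and independent of the covariates. Define*
$$Z(U,\eta)=\sup\{|P_n\xi\delta|:\ \delta\in\mathcal A(3U),\ \Delta^2(\delta)\le\eta\}.$$
*For $\eta\le\eta_0$ and $1\le k\le n/\log^4n$,*
$$
\mathbb EZ(U,\eta)\le C\Big(\sqrt{\eta dk/n}+Uk^{1/2-r}n^{-1/2}+\eta/\log n\Big).\tag{7}
$$
*Consequently, if $U\ge V$ and $\eta\le R(U)\le2\log^{-8}n$, then*
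$$
\mathbb EZ(U,\eta)\le CR(U)\big\{(\eta/R(U))^{1/4}+\log^{-3/2}n\big\}.\tag{8}
$$

*Proof.* By Lemma 1, the constant $\bar\delta$ contributes at most $C\sqrt{\eta/n}$. Choose a power of two $K\in[k\log n,2k\log n]$. Let $\Pi$ be the Lebesgue orthogonal projection onto piecewise polynomials on $K$ bins.

*The residual.* For an atom $a$, the function $a-\Pi a$ is supported on one bin, and its supremum and variation are at most $CK^{1-r}$. Summation by parts bounds the contribution of $\sum_j(\delta_j-\Pi\delta_j)$ by
$$CUK^{1-r}\max|P_n\xi\mathbb 1\{X_j\in I'\}|,$$
where the maximum is over $j$ and subintervals $I'$ of bins. Given the design, there are at most $dn^2$ such sums. The largest bin count has expectation at most $Cn/K$. Hoeffding's inequality therefore bounds the expected contribution by
$$CUK^{1/2-r}\sqrt{\log n/n}\le CUk^{1/2-r}n^{-1/2}.$$

*The projection.* Use the orthonormal basis of Alpert (1993). Besides the polynomials, it has $r$ functions for each dyadic interval of length $2^{-l}>1/K$. They are supported on that interval, orthogonal to polynomials, and bounded by $C2^{l/2}$. By (6), the absolute coefficients of all the $\delta_j$ at level $l$ sum to at most $CU2^{l(1/2-r)}$.

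For a basis function $e$, let $Z_{je}=P_n\xi e(X_j)$. The inequalities of Rosenthal and Bernstein give $\mathbb EZ_{je}^{10}\le Cn^{-5}$ and $\mathbb E\max|Z_{je}|\le C\sqrt{\log n/n}$.

At levels with $2^l\ge k$, soft-threshold $Z_{je}$ at $t_l=n^{-1/2}(2^l/k)^{1/4}$. Leave the other coefficients unchanged. Call the results $\tilde Z_{je}$, and set $\zeta_j=\sum_e\tilde Z_{je}e$. Then
$$
\Big|\sum_jP_n\xi\,\Pi\delta_j-\sum_j\int\delta_j\zeta_j\Big|\le CU\sum_{2^l\ge k}t_l2^{l(1/2-r)}\le CUk^{1/2-r}n^{-1/2}.
$$
Split each integral according to whether $|\delta_j|\le1$. Lemma 1 gives
$$
\Big|\sum_j\int\delta_j\zeta_j\Big|\le C\sqrt\eta\Big(\sum_j\int\zeta_j^2\Big)^{1/2}+C\eta\max_j\|\zeta_j\|_\infty .
$$
At thresholded levels, $\mathbb E\tilde Z_{je}^2\le t_l^{-8}\mathbb EZ_{je}^{10}\le Cn^{-1}(k/2^l)^2$. Hence $\mathbb E\sum_j\int\zeta_j^2\le Cdk/n$. Also $\mathbb E\max_j\|\zeta_j\|_\infty\le C\sqrt{K\log n/n}\le C/\log n$. This proves (7).

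For (8), take $k=k(U)\min\{(R(U)/\eta)^{1/2},\log^3n\}$ and use (3). ∎

**Lemma 3.** *Let $\varphi=\rho_\tau$ and suppose that Assumption 2 holds. For every $f_0\in\mathcal F(V)$, with probability at least $1-\alpha/4$,*
$$\Delta^2(\hat f_U-f_0)\le CR\quad\text{and}\quad G(U)\le CR\qquad\text{for all }U\in[V,2V].$$

*Proof.* Let $M_n(\delta)=P_n\{\rho_\tau(\varepsilon-\delta)-\rho_\tau(\varepsilon)\}$. Its expectation is
$$M(\delta)=\mathbb E\int_0^{\delta(X)}\{F(u\mid X)-\tau\}\,du\ge c'\Delta^2(\delta).$$
For $t\ge1$, symmetrization, contraction and (7) with $k=k(V)$ give
$$
\mathbb E\sup\{|M_n-M|(\delta):\delta\in\mathcal A(3V),\ \Delta^2(\delta)\le tR\}\le C(\sqrt t+t/\log n)R .
$$
For a large constant $t$, the supremum is less than $c'tR$ with the required probability.

Let $\delta=\hat f_U-f_0$, so that $M_n(\delta)\le0$. If $\Delta^2(\delta)>tR$, then $\Delta^2(u\delta)=tR$ for some $u\in(0,1)$. Convexity gives $M_n(u\delta)\le0$, while $M(u\delta)\ge c'tR$, a contradiction. Hence $\Delta^2(\delta)\le tR$, and $G(U)=-M_n(\delta)\le c'tR$. ∎

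**Lemma 4.** *Put $e_U=U(d\omega)^{r-1/2}$. With probability tending to one, for all $U$ and all $\delta\in\mathcal A(U)$,*
$$\tfrac12\|\delta\|_{L_2}-Ce_U\le\|\delta\|_n\le2\|\delta\|_{L_2}+Ce_U .$$
*If $dR^{2r-1}\le n^{-\gamma}$, then $e_V^2\le R\Gamma\,n^{-\gamma/2}\log^{4r}n$.*

*Proof.* Take $K=\lfloor1/(d\omega)\rfloor$. By independence and the Cauchy–Schwarz inequality, every additive piecewise polynomial $p$ on $K$ bins satisfies $\|p\|_\infty^2\le CdK\|p\|_{L_2}^2$. The matrix Chernoff inequality (Tropp, 2012) then gives $\frac12\|p\|_{L_2}\le\|p\|_n\le2\|p\|_{L_2}$ for all such $p$, except with probability $2rdKe^{-cn/(dK)}\to0$.

Each atom is within $CK^{1/2-r}$ of one such $p$ in both norms. Minkowski's inequality proves the first claim. The second follows from (3), which gives $e_V^2/(R\Gamma)=\{(dR^{2r-1})^{1/(2r)}\log^2n\}^{2r-1}$. ∎

Fix a smooth function $\chi$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. We require it to equal $+1$ and $-1$ alternately on $2r+1$ disjoint intervals of positive length, called plateaus.

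**Lemma 5 (Gain from fitting noise).** *Under Assumption 3 there is $c_1>0$ with the following property. If $U\ge V$, $R(U)\le2\log^{-8}n$ and $f_0\in\mathcal F(U/2)$, then $G(U)\ge c_1R(U)$ with probability at least $1-Cn^{-\gamma}$.*

*Proof.* Put $k=\lfloor k(U)\rfloor$, $a=c_*\sqrt{k/n}$ and $\sigma=a\sqrt d$, where $c_*$ is a small constant. For $s\in\{\pm1\}^{dk}$ let
$$
g_s(x)=a\sum_{j=1}^d\sum_{\nu=0}^{k-1}s_{j\nu}\,\chi(kx_j-\nu).\tag{9}
$$
Its variation is $adk^r\|\chi^{(r)}\|_1$, which is at most $U/2$ by (3). So the sample values of $f_0+v$ are feasible, where $v=g_s-P_ng_s$.

*The linear term.* Let $\xi=\psi(\varepsilon)$ and $Z_{j\nu}=P_n\xi\chi(kX_j-\nu)$. We have $\mathbb EZ_{j\nu}^2\asymp(nk)^{-1}$ and $\mathbb EZ_{j\nu}^4\le C(nk)^{-2}$. Hence $S=\sum|Z_{j\nu}|$ has mean at least $4c_2d\sqrt{k/n}$, for some $c_2>0$ not depending on $c_*$.

One observation changes $S$ by at most $2d/n$, so $\operatorname{Var}S\le Cd^2/n$ by the Efron–Stein inequality. Except with probability $C/k$, we therefore have $S\ge2c_2d\sqrt{k/n}$ and $|P_n\xi|\le c_2\sqrt{k/n}$. Choosing $s_{j\nu}=\operatorname{sign}Z_{j\nu}$ gives
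$$P_n\xi v\ge aS-ad|P_n\xi|\ge c_2\sigma\sqrt{dk/n}.$$

*The remainder.* For fixed $s$, the variable $g_s(X)-\mathbb Eg_s$ is $\sigma$-sub-Gaussian. Thus $|P_ng_s-\mathbb Eg_s|\le\sigma$ for all $s$, except with probability $2^{dk+1}e^{-n/2}$. Then $|v|\le T_s:=|g_s(X)-\mathbb Eg_s|+\sigma$, and
$$
\varphi(\varepsilon-v)-\varphi(\varepsilon)+\xi v\le B_s:=T_s\{\psi(\varepsilon+T_s)-\psi(\varepsilon-T_s)\}.
$$
Here $0\le B_s\le2T_s$. Since $\psi$ is monotone and bounded, the density bound gives $\mathbb E[B_s\mid X]\le4C_0T_s^2$. Consequently
$$\mathbb Ee^{B_s/\sigma}\le1+\mathbb E\big[(B_s/\sigma)e^{2T_s/\sigma}\big]\le1+C\sigma .$$
By Chernoff's inequality and a union bound, $P_nB_s\le C\sigma^2+2\sigma dk/n$ for all $s$, except with probability $e^{-dk}$.

Together these bounds give $G(U)\ge\sigma(c_2\sqrt{dk/n}-C\sigma-2dk/n)$. Since $\sigma=c_*\sqrt{dk/n}$ and $dk/n\to0$, a small $c_*$ completes the proof. ∎

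**Lemma 6 (Resolution limit).** *Let $\varphi$ be convex and 1-Lipschitz, and let $\hat f$ minimize $\widehat M+\lambda J$ for arbitrary responses. Let $I$ be an interval of length $h$ containing $N$ values of covariate $j$. If $\lambda>h^{r-1}N/n$, then there is no constant $b$ for which $\hat f_j-b$ has strictly alternating signs at $2r+1$ of these values.*

*Proof.* Suppose that there is. Taking differences reduces the number of alternating signs by at most one, and positive diagonal scaling preserves it. Hence $D_j\hat f_j$ has strictly alternating signs at $r+1$ rows that involve only points of $I$.

Optimality in component $j$ gives a subgradient $u\in\lambda\,\partial\|\cdot\|_1(D_j\hat f_j)$ with $D_j^\top u=z/n$. Here $z$ is a vector of subgradients of $\varphi$, minus its mean in the centered version, so $\|z\|_\infty\le2$. At the $r+1$ rows above, $u$ alternates between $\pm\lambda$.

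Define $u^{(r)}=u$ and $u^{(q)}=W_q(D^{(1)})^\top u^{(q+1)}$ for $0\le q<r$, with $W_0$ the identity. Then $u^{(0)}=z/n$, and for $m'<m''$,
$$
u^{(q+1)}_{m'}-u^{(q+1)}_{m''}=\sum_{m'<m\le m''}u^{(q)}_m/(W_q)_{mm}.
$$
Within the range of our rows, the positive weights $1/(W_q)_{mm}$ sum to at most $h$ for $q\ge1$, because each spacing is counted at most $q$ times. For $q=0$ they sum to at most $N$.

Suppose that $u^{(q+1)}$ alternates at $q+2$ indices with modulus at least $A$. By the display, $u^{(q)}$ alternates at $q+1$ intermediate indices with modulus at least $2A/h$, or $2A/N$ when $q=0$. After $r$ steps we obtain $2/n\ge2^r\lambda/(h^{r-1}N)$, a contradiction. ∎

**Lemma 7 (A missed signal).** *Suppose that Assumption 3 holds. Let $U_*\in[V,\bar U]$ and $T=R(U_*)/R$. There is $f_0\in\mathcal F(V/2)$ such that, with probability tending to one, every $\hat f_U$ with $G(U)\le c_1R(U_*)/2$ satisfies*
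$$\|\hat f_U-f_0\|_{L_2}^2\ge cR\Gamma\,T^{-\beta},\qquad \beta=(2r-1)^2/(2r).$$

*Proof.* For a small constant $c_3$, take
$$
h=c_3\big(R(U_*)/U_*\big)^{1/r},\qquad A=\frac{Vh^{r-1}}{2\|\chi^{(r)}\|_1},\qquad f_0(x)=A\,\chi\Big(\frac{x_1-1/2}{h}\Big).
$$
By (3), $h\to0$ and $nh\ge c\log^4n$. Let $I=[1/2,1/2+h]$. Work on the design event and on the event $G(U_*)\ge c_1R(U_*)$ of Lemma 5. The hypothesis on $G(U)$ then forces $U<U_*$.

If $U>0$, let $\lambda$ be a supergradient of $G$ at $U$. Then $\hat f_U$ minimizes $\widehat M+\lambda J$, and
$$\lambda\ge\frac{G(U_*)-G(U)}{U_*-U}\ge\frac{c_1h^r}{2c_3^r}.$$
The interval $I$ contains at most $Cnh$ points, so Lemma 6 applies when $c_3$ is small. Its conclusion also holds for $U=0$, when the fitted components are polynomials.

Let $\hat f_1$ be the first fitted component and $b=\mathbb E\{\hat f_1(X_1)-f_0(X)\}$, with $\hat f_1$ held fixed. By Lemma 6, on some plateau of $f_0$ the function $\hat f_1-b$ has the sign of $f_0$ at none of the design points. At all those points, $|\hat f_1-b-f_0|\ge A$.

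On each spacing $(x_m,x_{m+1}]$ inside that plateau, $\hat f_1-b-f_0$ is a polynomial with modulus at least $A$ at the right endpoint. Its mean square over the spacing is therefore at least $cA^2$. These spacings have total length at least $ch$, since $\omega=o(h)$. By independence of the coordinates,
$$\|\hat f_U-f_0\|_{L_2}^2\ge\mathbb E(\hat f_1-b-f_0)^2\ge cV^2h^{2r-1}.$$
Finally, $U_*=VT^{r+1/2}$, so $V^2h^{2r-1}\asymp R\Gamma T^{-\beta}$. ∎

## C PROOF OF THEOREM 1

**(a)** Let $\delta=\hat f_U-f_0$. Lemmas 1 and 3 give $\bar\delta^2+\sum_j\int\ell(\delta_j)\le CR$. Take $K=\lceil(V/R)^{1/r}\rceil$, which is at most $1/\omega$ by (3) and (4).

The supremum of a polynomial on a bin is at most $C$ times its mean absolute value there. Together with (6) and $|x|\le1+\ell(x)$, this gives
$$\max_j\|\delta_j\|_\infty\le C(1+KR+VK^{1-r})\le C(1+\Gamma).$$
Since $x^2=\ell(x)\max\{1,|x|\}$, we obtain
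$$\|\delta\|_{L_2}^2=\bar\delta^2+\sum_j\mathbb E\delta_j^2\le CR(1+\Gamma).$$

**(b)** The constant in Lemma 3 does not depend on $f_0$. Choose $U_*=C'V$ so large that the bound on $G(U)$ in that lemma is at most $c_1R(U_*)/2$. For the function $f_0$ of Lemma 7, the squared error is then at least $cR\Gamma$.

Next, Lemma 5 gives $G(U)\ge G(V)\ge c_1R$. Take $\xi=\psi(\varepsilon)$ and $\eta=c'R$ with $c'$ small. By (8) and Markov's inequality, $Z(V,\eta)<c_1R$ with probability at least $1-\alpha/4$. On this event, (5) rules out $\|\delta\|_{L_2}^2\le\eta$. The two lower bounds together prove (b).

If $dR^{2r-1}\le n^{-\gamma}$, then $e_{3V}^2=o(R\Gamma)$, and Lemma 4 transfers both parts to $\|\cdot\|_n$. ∎

## D PROOF OF THEOREM 2

Take $\xi=\psi(\varepsilon)$. Given $T\ge1$ with $TR\le\log^{-8}n$, define $U_i$ by $R(U_i)=2^iTR$ for $i\ge0$, stopping at the first $U_i\ge\bar U$. There are $O(\log n)$ such radii. Let $f_0$ be the function of Lemma 7 with $U_*=U_0$.

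By Lemma 5, with probability tending to one, $G(U_i)\ge c_1R(U_i)$ for all $i$, and $G(\bar U)\ge c_1\log^{-8}n$. For $U>\bar U$, (5) then gives
$$\|\hat f_U-f_0\|_n\ge G(\bar U)\ge c_1\log^{-8}n.\tag{10}$$

**(a)** Take $T=\min\{\Gamma^{1/(1+\beta)},R^{-1}\log^{-8}n\}$, noting that $1/(1+\beta)=2r/(4r^2-2r+1)$. Put $\eta=c'TR$. By (8), Markov's inequality and a geometric sum,
$$Z(U_i,\eta)\le c_1R(U_i)/4\quad\text{for all }i,\tag{11}$$
except with probability $C(c')^{1/4}+o(1)$. Choose $c'$ to make this at most $\alpha/2$.

Suppose that $U\le\bar U$ and $\|\hat f_U-f_0\|_{L_2}^2\le\eta$. Let $i$ be the first index with $U\le U_i$. By (5) and (11), $G(U)\le c_1R(U_i)/4$. If $i\ge1$, this contradicts $G(U)\ge G(U_{i-1})\ge c_1R(U_i)/2$. Hence $i=0$, and Lemma 7 gives
$$\|\hat f_U-f_0\|_{L_2}^2\ge cR\Gamma T^{-\beta}\ge cTR .$$
So the squared error is at least $\min\{c,c'\}TR$ for every $U\le\bar U$. With (10), this proves (a).

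**(b)** Take $T=n^{2\kappa}$ and $\eta=n^\kappa R$, with $\kappa<\gamma/2$ to be chosen. Let $Z_n(U,\eta)$ be the supremum of $|P_n\xi\delta|$ over additive vectors with $J(\delta)\le2U$ and $\|\delta\|_n^2\le\eta$.

Fix a design in the design event and an integer $k\le1/\omega$. Let $\Pi_n$ be the empirical orthogonal projection onto the additive piecewise polynomials on $k$ bins. Its rank is at most $rdk$. Each of the at most $nd$ falling factorial atoms $a$ satisfies $\|a-\Pi_na\|_n\le Ck^{1/2-r}$. Hoeffding's inequality gives
$$
\mathbb E_\xi Z_n(U,\eta)\le\sqrt\eta\,\mathbb E\|\Pi_n\xi\|_n+2U\,\mathbb E\max_a|P_n\xi(a-\Pi_na)|
\le C\sqrt{\frac{\eta dk}n}+CUk^{1/2-r}\sqrt{\frac{\log n}n}.
$$
At $U=U_i$ and $k=\lceil k(U_i)\log^4n\rceil$, this is at most $CR(U_i)\log^{-3/2}n$. So (11) holds for $Z_n$ with probability tending to one.

Suppose that $\|\hat f_U-f_0\|_n^2\le\eta$. By (10), $U\le\bar U$. The argument of part (a) now gives $U\le U_0$ and $\|\hat f_U-f_0\|_{L_2}^2\ge cR\Gamma T^{-\beta}$. In Lemma 4,
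$$e_{2U_0}^2\le4T^{2r+1}R\Gamma\,n^{-\gamma/2}\log^{4r}n .$$
Choose $\kappa$ with $2\kappa(2r+1+\beta)<\gamma/2$. Then $e_{2U_0}^2=o(R\Gamma T^{-\beta})$, and so
$$\|\hat f_U-f_0\|_n^2\ge cR\,n^{\gamma-2\kappa\beta}>\eta,$$
a contradiction. ∎

## E PROOF OF PROPOSITION 1

Let $U=V^2$. Lemma 3, with $V$ replaced by $U$, bounds $\Delta^2(\hat f_U-f_0)$ and $G(U)$ by $CR(U)$. Let $\lambda$ be a supergradient of $G$ at $U$. Comparing with $G(V)\ge0$, and with Lemma 5 at a large multiple of $U$, gives $\lambda\asymp R(U)/U$. In particular, $\lambda\to0$ and $\omega=o(\lambda)$.

Order the design points. As in Lemma 6, the scores $z_i\in\partial\rho_\tau(Y^i-\hat f_U(X^i))$ satisfy $z_i/n=u_{i-1}-u_i$, where $|u_i|\le\lambda$ and $u_0=u_n=0$. By Assumption 2 and Hoeffding's inequality, with probability tending to one, every block of $m$ consecutive points satisfies
$$\sum_i(\tau-\mathbb 1\{\varepsilon^i\le L\})\le-cm+C\log n.\tag{12}$$

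Put $H=C'\lambda$ with $C'$ large. Suppose that $\hat f_U(x)>L+\sup_{|y-x|\le H}f_0(y)$ at a design point $x$. Let $B$ be the maximal block containing $x$ on which $\hat f_U\ge\hat f_U(x)$, and let $B'=B\cap[x-H,x+H]$. On $B'$ we have $z_i\le\tau-\mathbb 1\{\varepsilon^i\le L\}$.

If $B'=B$, the signs of the jumps at the ends of $B$ give $\sum_Bz_i\ge n\lambda$, contradicting (12). Otherwise $B'$ has at least $cnH$ points, and (12) contradicts $\sum_{B'}z_i\ge-2n\lambda$.

The symmetric argument bounds $\hat f_U$ from below. Hence at every $x\in[0,1]$, the quantity $(|\hat f_U-f_0|-L)_+$ is at most the variation of $f_0$ on $[x-2H,x+2H]$. Its square integrates to at most $4HV^2$. Therefore
$$\|\hat f_U-f_0\|_{L_2}^2\le C\{R(U)+\lambda V^2\}\le CR(V^2)=CR\,\Gamma^{2/3}.\qquad∎$$

## F PROOF OF THEOREM 3

**(a)** Condition on the first half of the sample, and put $\delta=f_0-\tilde f$. By Lemmas 1 and 3, we may assume that $\delta\in\mathcal A(2V)$, $\Delta^2(\delta)\le CR$ and $\bar\delta^2+\sum_j\mathbb E\ell(\delta_j)\le CR$.

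*The binwise fits.* The residual is $\delta_j(X_j)+e$, where $e=\varepsilon+\delta_{-j}(X)$ and $\delta_{-j}=\delta-\delta_j$. The variable $\delta_{-j}(X)$ is independent of $X_j$, and $\mathbb E|\delta_{-j}|\le C\sqrt R$. For a bin $I$ and a polynomial $p$ with $\sup_I|p|=1/4$, Assumption 2 gives
$$
\mathbb E[\rho_\tau(e-p(X_j))-\rho_\tau(e)\mid X_j\in I]\ge c\,\mathbb E[p^2\mid X_j\in I]-2\mathbb E|\delta_{-j}|\ge c'.
$$
These increments are bounded and Lipschitz in $p$, and each bin has at least $c\log^2n$ observations. Apply Hoeffding's inequality on a finite net of polynomials, with a union bound over the $dK\le n^2$ bins. With probability tending to one, the average increment in every bin is at least $c'/2$ for all such $p$. By convexity, it is at least $2c'\sup_I|p|$ whenever $\sup_I|p|\ge1/4$.

Replacing $\delta_j$ by the polynomial $p_{jI}$ of (6) changes each average increment by at most $CK^{1-r}v_{jI}$. The minimizer in Step 3 therefore satisfies
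$$|g_j-\delta_j|\le\tfrac14+w_j,\qquad w_j=CK^{1-r}v_{jI}\ \text{ on }I.$$
By (6), $\sum_j\mathbb Ew_j\le CVK^{-r}$ and $\sum_j\mathbb Ew_j^2\le CV^2K^{1-2r}$.

*Thresholding.* For $\bar g_j=g_j\mathbb 1\{|g_j|>1\}$ we have
$$
(\bar g_j-\delta_j)^2\le C\{\ell(\delta_j)+w_j^2\},\qquad|\bar g_j|\le C\{\ell(\delta_j)+w_j\}.
$$
This follows from three cases.

- If $w_j\ge1/4$, then $|\bar g_j-\delta_j|\le6w_j$ and $|\bar g_j|\le\ell(\delta_j)+6w_j$.
- If $w_j<1/4$ and $|g_j|>1$, then $|\delta_j|\ge1/2\ge|\bar g_j-\delta_j|$.
- If $w_j<1/4$ and $|g_j|\le1$, then $\bar g_j=0$ and $|\delta_j|\le3/2$.

By independence of the coordinates,
$$
\|\check f-f_0\|_{L_2}^2=\Big(\sum_j\mathbb E\bar g_j-\bar\delta\Big)^2+\sum_j\operatorname{Var}(\bar g_j-\delta_j)\le C(R+V^2K^{1-2r}).
$$

**(b)** Use the functions (9) with $U=V$. Neighboring sign vectors give Kullback–Leibler divergence at most $Cna^2/k\le C$. Since $\int\chi=0$, the distance $\|g_s-g_{s'}\|_{L_2}^2$ is at least $ca^2/k$ times the Hamming distance.

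By Assouad's lemma, the sign vector nearest to $\hat f$ has expected Hamming error at least $cdk$ for some $s$. This error is at most $dk$, so it exceeds $cdk/2$ with probability at least $c/2$. This gives the term $R$.

For the second term, compare $0$ with $cVn^{1-r}\chi(nx_1)\in\mathcal F(V)$. Their squared distance is at least $cV^2n^{1-2r}$. With probability at least $(1-b_2/n)^n\ge c$, no observation has $X_1\le1/n$, and on that event the data have the same law under both functions. Le Cam's two-point argument completes the proof. ∎

## G RELATED WORKS

**Quantile regression with total variation.** These penalties go back to Koenker, Ng and Portnoy (1994). Lemma 3 follows the convexity argument of Madrid Padilla and Chatterjee (2022) and Zhang et al. (2023), with a different complexity bound. Ghoshal and Chatterjee (2026) give an exact pointwise formula for the univariate first order estimator, and the block argument in Appendix E is in that spirit.

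**Lower bounds.** Sadhanala and Tibshirani (2019) prove the Gaussian lower bound of order $R$ and the suboptimality of additive linear smoothers. Theorem 3(b) is a standard argument, included to have a statement in probability. Comparing global and local suprema to bound an estimator's error from below is an idea of Chatterjee (2014). We know of no earlier result showing that quantile trend filtering is rate suboptimal in squared error over its own total variation class.

**Local medians.** Brown, Cai and Zhou (2008) combine binwise medians with wavelet thresholding. Arias-Castro and Donoho (2009) improve median filtering by using two scales. Algorithm 1 draws on both ideas.
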